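# Hebbian Associative Memory with Multiple Reference Points: Exact Recall at the Optimal Order of Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—**We study memories with $N$ neurons and $Q$ reference points that store independent uniform patterns. We first show that the published capacity formula for the network of López-Rodríguez, Mérida-Casermeiro and Ortiz-de-Lazcano-Lobato is incorrect. With uniform reference points and $N,Q\to\infty$, that network stores asymptotically $z^{-1}\sqrt{NQ/(N+Q)}$ patterns at one-flip error probability $\Phi(-z)$. We then modify the network so that Hebb's rule acts on parities selected by the reference points. The energy is no longer quadratic in the neurons, and the count rises to $Q^2/(4z^2)$ for $Q\le2^{N/9}$. The main result concerns exact recall. Let $r\le\delta N$ with $\delta<1/4$ fixed, and let $Q$ lie between a large multiple of $N$ and a fixed power of $N$. With sparse reference points arranged in levels, the network stores of order $Q^2/(r\ln(eN/r))$ patterns. With high probability, energy descent recovers each of them from every state within distance $r$. The weights can be rounded to $Q^2$ bits in total, and no memory of that size does better by more than a constant factor.

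***Keywords*—**Associative memory, Hebbian learning, Network capacity, Radius of attraction, Reference points.

## I. Introduction

An associative memory should return a stored pattern when it is shown a corrupted copy. In Hopfield's model [1], $N$ bipolar neurons recall by descending an energy function. They learn by Hebb's rule, in which each pattern is seen once and adds its own term to the weights.

The weak point of this rule is its capacity. McEliece et al. [2] found that about $N/(4\ln N)$ random patterns can all be fixed points. Komlós and Paturi [3] proved that, below this load, $0.024N$ arbitrary errors are corrected. At linear load, recall leaves residual errors [3], [4].

Higher-order Hebbian networks behave in the same way. With $M$ weights, the known results give of order $M/N$ patterns with residual errors [4], and of order $M/(N\ln N)$ with exact recall [5], [6].

Other approaches give up Hebbian superposition. The projection rule [7] makes linearly many patterns fixed points, and no rule for a quadratic energy goes asymptotically beyond $2N$ [8]. The exponential model of [6] keeps the list of patterns, at a cost of $N$ bits each. Hoover et al. [9] return to a fixed set of additive weights through random features, and bound the resulting deviation from the exact dynamics.

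López-Rodríguez, Mérida-Casermeiro and Ortiz-de-Lazcano-Lobato [10] proposed to store every pattern relative to $Q$ reference points, a technique pursued in [11]. Their main theorem asserts a capacity that grows quadratically in $Q$. We show that this formula fails for their network, and we find the correct one. We then obtain quadratic growth in a modified network, whose energy is of higher order in the neurons.

Our main result treats exact recall from $r\le\delta N$ arbitrary errors, for any fixed $\delta<1/4$. For $Q$ between a large multiple and a fixed power of $N$, the modified network has $M\asymp Q^2$ Hebbian weights and stores of order $M/(r\ln(eN/r))$ random patterns.

- For $r$ proportional to $N$, this gains a factor of order $\ln N$ per weight over the exact-recall results for the Hebbian networks of [2], [3], [5], [6].
- For $r=o(N)$, it also uses $o(N)$ bits per pattern, fewer than a list of the patterns.
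- Throughout the range, the order is optimal among all memories with the same number of bits.

Several ingredients are borrowed. A fixed random recoding followed by additive learning appears in [12] and [9]. Sparse random parities were used to estimate Hamming distances at different scales in [13]. Decoding by bit flips and cascades of shrinking codes come from [14], [15]. Expander codes were brought into Hopfield networks in [16], where the stable states are codewords rather than prescribed random patterns.

Sec. II recalls the model of [10], and Sec. III determines its capacity. Sec. IV introduces the modified network. Sec. V contains the main theorem and its consequences, and Sec. VI concludes. Proofs are in the Appendix.

## II. The Model with Shifted Patterns

### A. The Network

Throughout, the patterns $X^{(1)},\dots,X^{(K)}$ are independent and uniform on $\{-1,1\}^N$. The reference points $O^{(1)},\dots,O^{(Q)}\in\{-1,1\}^N$ are independent of the patterns.

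Let $f(x,y)$ be $1$ if $x=y$ and $-1$ otherwise. In [10], each shifted vector $V-O^{(q)}$ is extended by the three constant components $-2,0,2$, and

$$F_{ij}(V)=\sum_{q=1}^Q f\big((V-O^{(q)})_i,(V-O^{(q)})_j\big),$$

$$w_{ij}=\sum_{k=1}^KF_{ij}(X^{(k)}),\qquad E(V)=-\frac12\sum_{i,j=1}^{N+3}w_{ij}F_{ij}(V).\tag{1}$$

### B. Two Measures of Capacity

Write $V^{[i]}$ for the state $V$ with neuron $i$ flipped. For a stored pattern $V$, put $D=E(V^{[1]})-E(V)$. As in [10], an error occurs unless $D>0$.

Fix $p_e\in(0,1/2)$ and define $z>0$ by $\Phi(-z)=p_e$, where $\Phi$ is the standard normal distribution function. Let $K_{\max}$ be the largest $K$ with $P(D\le0)\le p_e$, and let $\alpha=K_{\max}/N$. For uniform reference points and large $N$, Theorem 2 of [10] asserts that

$$\alpha\sim\frac{3(8N+3Q)^2}{256N^2z^2}.\tag{2}$$

This criterion examines a single flip, so we also use a stronger one. A *descent* is any sequence of single flips, each of which lowers the energy, continued until no such flip remains. The steepest descent used in [10] is an example.

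**Definition.** A network *corrects $r$ errors* if every stored pattern is a strict local minimum, and every descent started within Hamming distance $r$ of a stored pattern ends at that pattern.

## III. Why Shifting Does Not Increase Capacity

Formula (2) is derived by applying the Central Limit Theorem to summands treated as independent. These summands share the state and the reference points, and their dependence changes the order of the answer.

**Theorem 1.** Consider the network (1).

1) If the reference points are independent and uniform and $N,Q\to\infty$, then, uniformly in $K$,

$$P(D\le0)=\Phi\left(-\frac1K\sqrt{\frac{NQ}{N+Q}}\right)+o(1).\tag{3}$$

Hence $K_{\max}\sim z^{-1}\sqrt{NQ/(N+Q)}$ and $\alpha\to0$.

2) For any number of reference points, chosen in any way independent of the patterns, $\alpha\le z^{-2}+o(1)$ as $N\to\infty$.

The value $z^{-2}$ is that of Hopfield's original network. To obtain unbounded growth, the reference points must therefore be used differently.

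## IV. Associative Memory with Parity Reference Points

### A. One Level

Let a reference point $O^{(p)}$ select the parity

$$y_p(V)=\prod_{i:\,O^{(p)}_i=-1}V_i .$$

Up to a fixed sign, this is the parity of the number of components of $V-O^{(p)}$ equal to $2$. A *level* is a family of $n$ reference points. With $y(V)=(y_p(V))_{p\le n}$, its weight matrix and its *score* are

$$W=\sum_{k=1}^K\big(y(X^{(k)})y(X^{(k)})^T-I\big),\qquad H(V)=\frac{y(V)^TWy(V)}{n^2}.\tag{4}$$

This is Hebb's rule on pairs of parities. The state still consists of the $N$ original neurons.

**Theorem 2.** Take one level of $Q$ independent uniform reference points, and let $E=-H$. If $Q\to\infty$ and $Q\le2^{N/9}$, then $P(D\le0)=\Phi(-Q/(2\sqrt K))+o(1)$ uniformly in $K$. Hence

$$\alpha\sim\frac{Q^2}{4Nz^2}.\tag{5}$$

For $Q\ge N$, (5) is more than $N/6$ times the value claimed in (2). This includes $Q=N$, where the weight matrix is no larger than in (1).

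### B. Several Levels

Theorem 2 gives no radius of attraction. For that purpose we use sparse reference points.

A level has *order* $s$ if its reference points are generated independently as follows. Draw $s$ neurons uniformly with replacement, and put $-1$ at those drawn an odd number of times and $+1$ elsewhere. Then $y_p(V)$ is the product of the $s$ drawn components of $V$. The *range* of the level is $R=N/(8s)$.

Given $s_1$, take levels $j=1,\dots,J$ with sizes $n_j=\lfloor2^{-j}Q\rfloor$, orders $s_j=16^{j-1}s_1$ and ranges $R_j=N/(8s_j)$. Here $J$ is the first index with $R_J\le40$. These levels use at most $Q$ reference points and at most $Q^2/6$ weights. With $\theta=63/64$, the energy is

$$E(V)=-\sum_{j<J}Q^{5(J-j)}\min\{H_j(V),\theta\}-H_J(V).\tag{6}$$

Level $j$ is *saturated* at $V$ if $H_j(V)\ge\theta$. Each level brings the state into the range of the next one and then saturates, so that its crosstalk cannot cause residual errors.

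After learning, the weights may be *rounded*. Each $w_{pq}=w_{qp}$ is then replaced by one of the two nearest multiples of $\lceil\sqrt K\rceil$, at random, independently and without bias.

## V. Capacity of the Network

Fix $a>1$ and put $s_0=2\lceil8a\rceil+8$. The following four lemmas concern a single level of size $n\le N^a$ and order $s\ge s_0$, with or without rounding. In them, $C$ denotes constants depending at most on $a$, and $U$ is a uniform random state.

**Lemma 1.** With probability $1-O(N^{-2})$, the reference points have the following properties.

1) Any eight of the $y_p(U)$ are independent uniform signs.
2) The indices $p$ can be split into $m\le1+11n/N$ groups, within each of which the $y_p(U)$ are independent.
3) If $n\ge N$, then $\mathbb E_U e^{\lambda\langle v,y(U)\rangle}\le2e^{\lambda^2n/2}$ for all $v\in[-1,1]^n$ and $|\lambda|\le N/(10n)$.

For a stored pattern $X$, write $x=y(X)$ and define its *crosstalk matrix* $Z=W-xx^T+I$.

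**Lemma 2.** Condition on $X$ and on reference points as in Lemma 1. For fixed unit vectors $u,v$ and $t\ge1$, each of the inequalities

$$|u^TZv|\le C(\sqrt{Kt}+mt),\qquad v^TZv\ge-C\sqrt{Kt}\tag{7}$$

fails with probability at most $4e^{-t}$.

**Definition.** Put $h(d)=(1-2d/N)^s$. A level of range $R$ is *reliable up to distance $R'$* if the following hold for every stored $X$ and every $V$ with $d=d_H(V,X)\le R'$.

- (R1) $|H(V)-h(d)^2|\le h(d)^2/400$.
- (R2) If $d\ge R/40$, then more than half of the $d$ wrong neurons $i$ satisfy $H(V^{[i]})-H(V)\ge s\,h(d)^2/N$.

From now on, $L(r)=r\ln(eN/r)$.

**Lemma 3.** Let $\nu=n/(n+N)$. There is $c_1=c_1(a)>0$ such that, if $R\ge2$ and

$$K\,L(R)\le c_1\nu n^2,\qquad L(R)\le c_1\nu^{3/2}N,\tag{8}$$

then the level is reliable up to distance $R$ with probability $1-O(N^{-2})$.

**Lemma 4.** Let $0<\delta<1/4$, and let $s$ be fixed and sufficiently large in terms of $a$ and $\delta$. There is $c_2=c_2(a,\delta,s)>0$ such that, if $n\ge N/c_2$ and $K\le c_2n^2/N$, then the level is reliable up to distance $\delta N$ with probability $1-o(1)$.

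For the converse we allow any storage method. A *memory of $b$ bits* encodes the patterns as a binary string of length at most $b$, and computes its output from that string and the initial state. Both operations may use shared randomness independent of the patterns, such as reference points.

**Theorem 3.** Fix $a>1$ and $0<\delta<1/4$. There are constants $c,C_0>0$, depending only on $a$ and $\delta$, with the following property. Let $r$ be an integer with $1\le r\le\delta N$, and let $C_0N\le Q\le N^a$. When $r\le cN$, it is enough that $N\le Q\le N^a$.

1) There is a choice of $s_1$, independent of the patterns, such that whenever

$$K\le\frac{c\,Q^2}{r\ln(eN/r)},\tag{9}$$

the network (6) corrects $r$ errors with probability $1-o(1)$ as $N\to\infty$, and steepest descent needs at most $C_0r$ flips.

2) The same holds with rounded weights. With probability $1-o(1)$, these can be written with at most $Q^2$ bits in total.

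3) If $K\ge2Q^2/(r\ln(eN/r))$, then any memory of $Q^2$ bits has probability $o(1)$ of recovering every pattern from every state within distance $r$.

The constant $1/4$ cannot be increased. Two random patterns are at distance $(1/2+o(1))N$, so some state lies within $(1/4+o(1))N$ of both. Taking $r=\lfloor\delta N\rfloor$, and then $Q=N$, gives two consequences.

**Corollary 1.** For fixed $\delta<1/4$ and $C_0N\le Q\le N^a$, the network corrects $\lfloor\delta N\rfloor$ errors with high probability at a load $K/N$ of order $Q^2/N^2$.

This is the order of growth claimed in (2), now with exact recall from a linear number of arbitrary errors.

**Corollary 2.** With $Q=N$, and thus with fewer weights than Hopfield's network, any $r\le cN$ errors are corrected with high probability at load $K/N=cN/(r\ln(eN/r))$. This load is bounded away from zero, and it tends to infinity if $r=o(N)$.

## VI. Conclusions and Future Work

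Shifting random patterns by pattern-independent reference points cannot improve on Hopfield's one-flip capacity. Using the reference points to select parities gives quadratic growth in $Q$. In the range of Theorem 3, it also gives exact recall at the optimal order of capacity per stored bit. The price is an energy that is not quadratic in the neurons. Our constants are not optimized, and we make no claim for small $N$.

Three questions remain open.

1) What is the best constant in (9)?
2) Can the same order be reached without the caps in (6), by an energy linear in the weights?
3) What is the capacity of (1) when the reference points may depend on the patterns?

## Appendix

We use the Berry–Esseen theorem and the standard inequalities of Hoeffding, Bernstein and Bonami; for the latter three see [17].

### Proof of Theorem 1

*Part 1.* Checking the cases $O_1=O_j$ and $O_1\ne O_j$ gives, for $j\le N$,

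$$4f(V_1-O_1,V_j-O_j)=(1+3O_1O_j)V_1V_j-(1-O_1O_j)+(O_1-O_j)(V_1-V_j).$$

Let $m_j$ and $\rho_j$ be the averages over $q$ of $O^{(q)}_j$ and $O_1^{(q)}O_j^{(q)}$. Put $S_j=\sum_kX_j^{(k)}$, $T_j=\sum_kX_1^{(k)}X_j^{(k)}$, and

$$u_j=(1+3\rho_j)T_j-K(1-\rho_j)+(m_1-m_j)(S_1-S_j),$$

$$v_j=(1+3\rho_j)V_j+m_1-m_j.$$

Then $8D/Q^2=V_1\sum_{j=2}^Nu_jv_j+O(K)$, where the last term comes from the three constant components.

Define $\psi_j=V_1u_jv_j-1+KV_1(V_j+m_1)$. We have $\|u_j+K\|_2=O(\sqrt K+K/\sqrt Q)$, $\|v_j-V_j\|_2=O(Q^{-1/2})$ and $|v_j|\le6$. Hence $\|\psi_j\|_2=O(\sqrt K+K/\sqrt Q)$.

Given the first components of all patterns and reference points, the $\psi_j$ are independent. Using $\mathbb E\rho_j^2=\mathbb Em_j^2=1/Q$ and the conditional identity $\mathbb E\rho_jm_j=m_1/Q$, their conditional mean is

$$\frac9Q-\frac{KV_1m_1}Q-V_1m_1\Big(1-\frac3Q\Big)+V_1S_1\Big(m_1^2+\frac1Q\Big).$$

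Its $L^2$ norm is $O(Q^{-1/2}+K/Q)$. With $\sigma^2=N+N^2/Q$, it follows that

$$\Big\|\sum_j\psi_j\Big\|_2=O\Big(\frac N{\sqrt Q}+\frac{NK}Q+\sqrt{NK}+K\sqrt{\frac NQ}\Big)=o(N+K\sigma)$$

uniformly in $K$. Therefore

$$8D/Q^2=N-K\sigma G+o_P(N+K\sigma),\qquad G=\frac{V_1}{\sigma}\Big(\sum_{j=2}^NV_j+(N-1)m_1\Big).$$

The variable $G$ is asymptotically standard normal. Divide by $N+K\sigma$ and pass to any subsequence on which $N/(N+K\sigma)$ converges. The limit law has no atom at zero, which proves (3).

*Part 2.* Condition on the reference points and on $V_2,\dots,V_N$. For $2\le j\le N+3$, write $F_{1j}(U)=U_1b_j(U_j)+b'_j(U_j)$, where $b_j,b_j'$ are constant for $j>N$. Set

$$\Pi(U)=\sum_jb_j(V_j)F_{1j}(U)=U_1\gamma(U)+\gamma'(U).$$

The functions $\gamma,\gamma'$ are affine in $U_2,\dots,U_N$, and $\gamma(V)=\sum_jb_j(V_j)^2$. If $\gamma(V)=0$, then $D=0$ and an error occurs.

Otherwise $D/2=\gamma(V)+V_1(\gamma'(V)+S)$, where $S$ is the sum of $\Pi$ over the other $K-1$ patterns. Since $V_1$ is an independent uniform sign,

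$$P(D\le0)=\tfrac12P\big(|\gamma'(V)+S|\ge\gamma(V)\big).$$

Cauchy–Schwarz on the $N$ coefficients of $\gamma$ gives $\gamma(V)^2\le N\,\mathbb E\gamma(U)^2\le N\operatorname{Var}\Pi(U)$. As $\Pi$ has degree at most two, its fourth central moment is at most $81(\operatorname{Var}\Pi)^2$ by Bonami's inequality.

Among intervals of a given length, the centered one has the largest Gaussian measure. Berry–Esseen thus gives, for $K\ge2$,

$$P(D\le0)\ge\Phi\big(-\sqrt{N/(K-1)}\big)-O(K^{-1/2}),$$

and the claim follows. ∎

### Proof of Theorem 2

Call a nonempty set $T$ of indices *null* if $\prod_{p\in T}y_p\equiv1$. A family of parities with no null subset consists of independent uniform signs when evaluated at a uniform state.

Here each $T$ is null with probability $2^{-N}$. So, with probability $1-o(1)$, no set of size at most eight is null. Also, the set $\Gamma=\{p:O_1^{(p)}=-1\}$ has size $(1/2+o(1))Q$ with probability $1-o(1)$.

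Condition on such reference points and on $V$, and put $\tau=|\Gamma|(Q-|\Gamma|)$. Then $Q^2D/4$ equals $\tau$ plus the sum of $K-1$ independent copies of

$$\Big(\sum_{p\in\Gamma}y_p(U)\Big)\Big(\sum_{p\notin\Gamma}y_p(U)\Big).$$

This variable has mean $0$, variance $\tau$ and fourth moment at most $9\tau^2$. The result follows from Berry–Esseen for $K>Q$ and from Chebyshev's inequality for $K\le Q$. ∎

### Proof of Lemma 1

Let $\bar U$ be the average of the components of $U$. Averaging $\prod_{p\in T}y_p(U)$ in both orders shows that $P(T\text{ is null})=\mathbb E\bar U^{s|T|}\le CN^{-s_0/2}$. A union bound over $|T|\le8$ proves 1).

Now take $n'$ of the reference points and $0<\eta\le1$ with $\eta n'\le N/10$. Summing over their null subsets,

$$\mathbb E\sum_{T\text{ null}}\eta^{|T|}=\mathbb E(1+\eta\bar U^s)^{n'}-1\le\mathbb E\big[N|\bar U|^{s_0}e^{N\bar U^2/10}\big]\le CN^{1-s_0/2}.\tag{10}$$

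The last step uses Cauchy–Schwarz and $\mathbb Ee^{N\bar U^2/5}\le2$. Taking $\eta=1$ and groups of size at most $\lfloor N/10\rfloor$ proves 2).

For 3), take $n'=n$ and $\eta=N/(10n)$. By Markov's inequality, the sum in (10) is at most $1$ with the required probability. The claim then follows from

$$\mathbb E_Ue^{\lambda\langle v,y(U)\rangle}=\prod_p\cosh(\lambda v_p)\Big(1+\sum_{T\text{ null}}\prod_{p\in T}\tanh(\lambda v_p)\Big).\qquad∎$$

### Proof of Lemma 2

We begin with a general estimate. Suppose that $m\ge1$ and that two possibly dependent variables $\zeta,\zeta'$ both satisfy

$$\mathbb E\zeta^8\le105,\qquad P(|\zeta|\ge w)\le4e^{-w^2/(2m)}\quad(w\ge0).\tag{11}$$

Then $\mathbb Ee^{\zeta^2/(4m)}\le5$. So $\xi=\zeta\zeta'-\mathbb E\zeta\zeta'$ satisfies $\mathbb E\xi^4\le C$ and $\mathbb Ee^{|\xi|/(4m)}\le C$. For $|\lambda|\le1/(8m)$,

$$\mathbb Ee^{\lambda\xi}\le1+\tfrac12\lambda^2\big(\mathbb E\xi^4\;\mathbb Ee^{2|\lambda\xi|}\big)^{1/2}\le e^{C\lambda^2}.$$

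Chernoff's bound gives, for at most $K$ independent copies,

$$P\Big(\Big|\sum_k\xi_k\Big|>C(\sqrt{Kt}+mt)\Big)\le2e^{-t}.\tag{12}$$

Take $\zeta=\langle u,y(U)\rangle$ and $\zeta'=\langle v,y(U)\rangle$. Eightwise independence gives the moment bound in (11). Hölder's inequality over the $m$ groups gives $\mathbb Ee^{\lambda\zeta}\le e^{m\lambda^2/2}$, and hence the tail bound. Without rounding, $u^TZv$ is exactly a sum of the form (12).

For the second inequality, $\mathbb E\zeta'^2=1$ and $\mathbb E\zeta'^4\le3$. The bound $e^{-w}\le1-w+w^2/2$ for $w\ge0$ gives $\mathbb Ee^{-\lambda(\zeta'^2-1)}\le e^{3\lambda^2/2}$ for all $\lambda\ge0$, and Chernoff's bound applies again.

Rounding adds $\sum_{p<q}e_{pq}(u_pv_q+u_qv_p)$. Given all patterns, the $e_{pq}$ are independent, centered and bounded by $2\sqrt K$. By Hoeffding's inequality, this sum exceeds $C\sqrt{Kt}$ in absolute value with probability at most $2e^{-t}$. ∎

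### Notation for Lemmas 3 and 4

Fix a stored pattern $X$ and sets $B\subseteq A\subseteq\{1,\dots,N\}$ with $|A|=d\le N/4$. Let $V$ differ from $X$ exactly on $A$. Write

$$y=y(V),\quad g_i=\tfrac12\big(y-y(V^{[i]})\big),\quad g=\sum_{i\in B}g_i,\quad h=h(d),\quad\beta=\frac{s|B|}N.$$

Expanding (4), and dropping the nonnegative terms $4\langle x,g_i\rangle^2$ in the second line, we obtain

$$n^2H(V)=\langle x,y\rangle^2-n+y^TZy,\tag{13}$$

$$\frac{n^2}4\sum_{i\in B}\big(H(V^{[i]})-H(V)\big)\ge-\langle x,y\rangle\langle x,g\rangle-g^TZy+\sum_{i\in B}g_i^TZg_i.\tag{14}$$

Both $\langle x,y\rangle$ and $\langle x,g\rangle$ are sums of $n$ independent terms that depend only on $A$, $B$ and the reference points. By convexity of $h$,

$$\mathbb E\langle x,y\rangle=nh,\qquad-\mathbb E\langle x,g\rangle=\tfrac12n|B|\big(h(d-1)-h(d)\big)\ge n\beta h.\tag{15}$$

To prove (R2), it suffices to show that

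$$\sum_{i\in B}\big(H(V^{[i]})-H(V)\big)\ge\beta h^2\quad\text{whenever }\beta\ge1/640.\tag{16}$$

Indeed, if (R2) failed, the wrong neurons with gain below $sh^2/N$ would form a set $B$ with $|B|\ge d/2\ge R/80$, and this set would violate (16).

### Proof of Lemma 3

There are at most $(2eN/R)^R$ pairs $B\subseteq A$ with $|A|\le R$, and at most $N^{2a}$ patterns. Put

$$t=R\ln(2eN/R)+(2a+2)\ln N\le CL(R).$$

Estimates that each fail with probability $O(e^{-t})$ then hold for all choices at once, with probability $1-O(N^{-2})$. By (8) and $m\le11n/(\nu N)$,

$$1\le t\le Cc_1n,\qquad\sqrt{Kt}+mt\le C\sqrt{c_1\nu}\,n.\tag{17}$$

Let $\ell_p$ count the draws of reference point $p$ that fall in $A$. Then $\ell_p\le s$ and $P(\ell_p=k)\le1/k!$. The absolute values of the $p$th components of the $g_i$, $i\in B$, sum to at most $\ell_p$. By Hoeffding's inequality and Bernstein's inequality for subexponential variables, $\langle x,y\rangle$ and $\langle x,g\rangle$ lie within $C(\sqrt{nt}+t)\le C\sqrt{c_1}\,n$ of their means.

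Next put $\lambda=(\ln s)/(2s)$. For $1\le k\le s$ we have $\lambda k\le\frac12\ln(3k)$, and so

$$\mathbb Ee^{\lambda\ell_p^2}\le1+\lambda\sum_{k\ge1}\frac{k^2(3k)^{k/2}}{k!}\le e^{C\lambda}.$$

Since $R=N/(8s)$, we also have $t/\lambda\le CN$. Thus, except with probability $e^{-t}$,

$$\|g\|^2\le\sum_p\ell_p^2\le Cn+\frac t\lambda\le\frac{Cn}\nu,\qquad\sum_{i\in B}\|g_i\|^2\le\sum_p\ell_p\le\frac{Cn}{\sqrt\nu}.$$

Lemma 2 and (17) now bound each of $|y^TZy|$, $|g^TZy|$ and $\sum_{i\in B}|g_i^TZg_i|$ by $C\sqrt{c_1}\,n^2$.

For $d\le R$ we have $h\ge3/4$ and $\beta\le1/8$. By (13), $|H(V)-h^2|\le C\sqrt{c_1}$. By (14) and (15), the sum in (16) is at least $4\beta h^2-C\sqrt{c_1}$. For small $c_1$, these give (R1) and (16). ∎

### Proof of Lemma 4

Since $1-2\delta>1/2$, we may assume that

$$16\cdot4^{-s}\le(1-2\delta)^{2s}/800\le h^2/800.\tag{18}$$

We take $\varepsilon>0$ small in terms of $s$ and $\delta$, and then $c_2\le\varepsilon^2$ small in terms of $\varepsilon$ and $s$.

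*Sampling.* For any state $X'$, put $\mu=\langle X',V\rangle/N$. The quantities $\langle y(X'),y\rangle$ and $\langle y(X'),g\rangle$ depend on the states only through the componentwise product of $X'$ and $V$. For a fixed product and fixed $B$, they are sums of $n$ independent terms bounded by $s$.

Apply Hoeffding's inequality and a union bound over $4^N$ choices. With probability $1-o(1)$, all these sums lie within $\varepsilon^3n$ of their means. This covers the two sums in (15), and for large $N$ it gives

$$|\langle y(X'),y\rangle|\le n(|\mu|^s+\varepsilon^3),\qquad|\langle y(X'),g\rangle|\le n(\beta|\mu|^{s-1}+2\varepsilon^3).\tag{19}$$

Call $X'$ *close* if $|\mu|>\varepsilon$, and *far* otherwise. We treat the two kinds of stored patterns other than $X$ separately.

*Close patterns.* With probability $1-o(1)$, all normalized overlaps between distinct stored patterns are at most $N^{-1/3}$ in absolute value. Each pattern other than $X$ then has $|\mu|\le2\delta+N^{-1/3}\le1/2$.

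The normalized Gram matrix of any $N^{1/3}$ or fewer patterns has norm at most $2$, so their values $\mu^2$ sum to at most $2$. Hence there are at most $2/\varepsilon^2$ close patterns, and over them $\sum|\mu|^{2s-1}\le16\cdot4^{-s}$. By (18) and (19),

$$\frac1{n^2}\sum_{\text{close}}\langle y(X'),y\rangle^2\le\frac{h^2}{800}+C\varepsilon,\qquad\frac1{n^2}\sum_{\text{close}}\big|\langle y(X'),y\rangle\langle y(X'),g\rangle\big|\le\frac{\beta h^2}{800}+Cs\varepsilon.\tag{20}$$

*Far patterns.* Condition only on $X$ and on the reference points. Let $v$ be $y$ or $g/s$, so that $v\in[-1,1]^n$, and put

$$\zeta_v=n^{-1/2}\langle v,y(U)\rangle\,\mathbf 1\{U\text{ is far}\}.$$

By (19), $|\zeta_v|\le\varepsilon\sqrt n$. Let $m'=10\varepsilon n/N\ge1$. For $0\le w\le\varepsilon\sqrt n$, part 3) of Lemma 1 applies with $\lambda=\pm w/(m'\sqrt n)$ and gives $P(|\zeta_v|\ge w)\le4e^{-w^2/(2m')}$. So (11) holds with $m'$ in place of $m$.

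The mean of $\zeta_v\zeta_y$ differs from $\langle v,y\rangle/n$ by at most $nP(U\text{ is close})\le2ne^{-\varepsilon^2N/2}$. Use (12) and the rounding estimate with $t=2N$, which permits a union bound over all $X,A,B$. We obtain

$$\Big|v^TZy-\sum_{\text{close}}\langle v,y(X')\rangle\langle y,y(X')\rangle\Big|\le Cn(\sqrt{KN}+m'N)+o(1)\le C\varepsilon n^2.\tag{21}$$

*Conclusion.* Since $\sum_i\|g_i\|^2\le sn$, the second inequality in (7) with $t=2N$ gives $\sum_{i\in B}g_i^TZg_i\ge-Cs\varepsilon n^2$, again for all choices at once.

Insert this, (15), (20) and (21) into (13) and (14). Then $|H(V)-h^2|\le h^2/800+C\varepsilon$, and the sum in (16) is at least $3\beta h^2-Cs\varepsilon$. As $h\ge(1-2\delta)^s$, a small enough $\varepsilon$ gives (R1) and (16). ∎

### Proof of Theorem 3

*Reliability of the levels.* Put $\delta'=(\delta+1/4)/2$. Let $s^*\ge s_0$ be a large integer depending on $a$ and $\delta$, and set

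$$s_1=\max\{s^*,\lfloor N/(32r)\rfloor\}.$$

For large $N$ we have $4\le R_1\le\min\{8r,N/(8s^*)\}$, $R_J\ge2$ and $2^J\le2N^{1/4}$. Since $Q\ge N$, it follows that

$$n_j\ge2^{-j-1}Q,\qquad\nu_j\ge2^{-j-2},\qquad L(R_j)\le3j\,16^{1-j}L(R_1)\le48\cdot8^{-j}L(R_1).$$

Moreover, $L(R_1)\le8L(r)$ and $L(R_1)\le N\ln(8es^*)/(8s^*)$. So (8) holds at every level once $s^*$ is large and $c$ is small. By Lemma 3, with probability $1-o(1)$, each level $j$ is reliable up to $R_j$.

We distinguish two cases.

- If $N/(32r)\ge s^*$, put $R^*=R_1$, so that $R^*\ge4r$. This case contains all $r\le cN$ and uses only $Q\ge N$.
- Otherwise $s_1=s^*$ and $L(r)\ge N/(32s^*)$. Put $R^*=\delta'N$. For large $C_0$ and small $c$, Lemma 4 shows that level 1 is reliable up to $R^*$ with probability $1-o(1)$.

Assume these events, and fix a stored pattern $X$. We have $1-4sd/N\le h(d)^2\le e^{-4sd/N}$. Wherever level $j$ is reliable, (R1) therefore gives

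$$d\le R_j/40\ \Longrightarrow\ H_j\ge\theta\ \Longrightarrow\ d\le R_j/16.\tag{22}$$

Each $H_j$ is a multiple of $n_j^{-2}$, and $|H_j|\le3K\le3Q^2$. Distinct values of $\min\{H_j,\theta\}$ thus differ by at least $1/(64Q^2)$. For large $Q$, a flip lowers (6) exactly when it increases

$$\big(\min\{H_1,\theta\},\dots,\min\{H_{J-1},\theta\},H_J\big)$$

in lexicographic order.

*A descent stays near $X$.* Along a descent, $\min\{H_1,\theta\}$ never decreases. By (R1), it is larger at every state with $d\le r$ than at every state with $d=\lfloor R^*\rfloor$. In the first case above, this is because $h(r)^2\ge7/8$ and $h(\lfloor R^*\rfloor)^2\le e^{-3/8}$. In the second, it is because $h(\lfloor R^*\rfloor)^2\le h(r)^2/2$ for large $s^*$. A descent started within distance $r$ therefore never reaches distance $\lfloor R^*\rfloor$.

*A descent can stop only at $X$.* Let $1\le d=d_H(V,X)\le R^*$. Let $j$ be the first level below $J$ that is not saturated at $V$, or $j=J$ if there is none. Applying (22) successively shows that levels $1,\dots,j$ are reliable at distance $d$, and that $d\le R_j$ if $j\ge2$.

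Also $d\ge R_j/40$. This follows from (22) if $j<J$, and from $R_J\le40$ if $j=J$. By (R2), more than half of the wrong neurons raise $H_j$ when flipped.

Now consider a level $l<j$. If $d\le R_l/40$, it stays saturated when any wrong neuron is flipped. This covers every $l\le j-2$, because then $d\le R_l/256$. If $l=j-1$ and $d>R_l/40$, more than half of the wrong neurons raise $H_l$, again by (R2).

Two such majorities intersect. Hence some wrong neuron keeps all earlier levels saturated and raises $H_j$ by the amount in (R2). Flipping it lowers $E$, so a descent can stop only at $X$. The case $d=1$ shows that $X$ is a strict local minimum.

*Number of flips.* Steepest descent does at least as well as this flip in lexicographic order. Each step therefore keeps the earlier levels saturated, and either saturates level $j<J$ or raises $H_j$ by at least $c'/R_j$, where $c'=c'(a,\delta)>0$. By (R1), $0\le H_j\le2$ during these steps. Their total number is $O(\sum_jR_j)=O(r)$. This proves 1), with or without rounding.

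*Number of bits.* Within a level, the unrounded weights are pairwise independent by Lemma 1, and each is a sum of $K$ independent signs. Thus $\mathbb Ew_{pq}^2=K$ and $\operatorname{Var}w_{pq}^2\le2K^2$. By Chebyshev's inequality, with probability $1-o(1)$, the average of $w_{pq}^2$ is at most $2K$ in every level.

A rounded weight has the form $k\lceil\sqrt K\rceil$ with $|k|\le1+|w_{pq}|/\sqrt K$. Write $k$ in unary with a stop bit and a sign bit. This takes at most $3+\sqrt2$ bits per weight on average, and there are at most $Q^2/6$ weights. This proves 2).

*Converse.* Fix the shared randomness of a memory of $b$ bits. Corrupt each pattern on an independent uniform set of exactly $r$ neurons. The $K$ corrupted states are uniform and independent of these sets.

Given the corrupted states, each of the fewer than $2^{b+1}$ strings produces one list of outputs. That list is correct for at most one of the $\binom Nr^K$ equally likely choices of the sets. So the probability of success is at most $2^{b+1}\binom Nr^{-K}$.

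For $r\le N/4$ we have $\ln\binom Nr\ge r\ln(N/r)\ge L(r)/2$. With $b=Q^2$ and $K\ge2Q^2/L(r)$, the probability is at most $2(2/e)^{Q^2}$. This proves 3). ∎

## References

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, 1982, pp. 2554–2558.

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. 33, 1987, pp. 461–482.

[3] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks*, vol. 1, 1988, pp. 239–250.

[4] C. M. Newman, "Memory capacity in neural network models: Rigorous lower bounds," *Neural Networks*, vol. 1, 1988, pp. 223–238.

[5] D. Burshtein, "Long-term attraction in higher order neural networks," *IEEE Trans. Neural Networks*, vol. 9, 1998, pp. 42–50.

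[6] M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet, "On a model of associative memory with huge storage capacity," *J. Stat. Phys.*, vol. 168, 2017, pp. 288–299.

[7] L. Personnaz, I. Guyon and G. Dreyfus, "Collective computational properties of neural networks: New learning mechanisms," *Phys. Rev. A*, vol. 34, 1986, p. 4217.

[8] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, vol. 14, 1965, pp. 326–334.

[9] B. Hoover, D. H. Chau, H. Strobelt, P. Ram and D. Krotov, "Dense associative memory through the lens of random features," *NeurIPS*, 2024, arXiv:2410.24153.

[10] D. López-Rodríguez, E. Mérida-Casermeiro and J. M. Ortiz-de-Lazcano-Lobato, "Hopfield network as associative memory with multiple reference points," 2005.

[11] E. Mérida-Casermeiro et al., "Theoretical study on the capacity of associative memory with multiple reference points," *Lecture Notes in Computer Science*, 2007, doi:10.1007/978-3-540-73053-8_29.

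[12] P. Kanerva, *Sparse Distributed Memory*. MIT Press, 1988.

[13] E. Kushilevitz, R. Ostrovsky and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, vol. 30, 2000, pp. 457–474.

[14] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inform. Theory*, vol. 42, 1996, pp. 1710–1722.

[15] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inform. Theory*, vol. 42, 1996, pp. 1723–1731.

[16] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states," arXiv:1704.02019, 2017.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
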